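# Equivalence classes of channel orders and zero quantum capacity to both outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The less noisy and more capable orders compare quantum channels by the information they transmit, and both are weaker than degradability. We ask when two channels are tied in these orders. For finite-dimensional channels and the regularized orders, this happens exactly when the channels are degraded versions of each other, possibly after transposing the output of one of them. Applied to a channel and its complement, this gives a converse to the no-cloning argument: both have zero quantum capacity if and only if the channel is degradable and antidegradable. The same characterization holds for the one-way distillable entanglement of a state and its complement. We also show that the coherent information of all inputs to all tensor powers determines a channel up to reversible post-processing, unless it vanishes identically. Regularization is necessary in these results. We give a qubit-input channel whose single-use coherent information is zero on every input, although the channel and its complement both have positive quantum capacity.

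## 1 Overview and main results

No characterization is known of the channels $\mathcal N$ whose quantum capacity $Q(\mathcal N)$ is zero. The simplest reason for it to vanish is no-cloning, which applies when the environment can simulate the receiver. Such channels are called antidegradable. Channels with positive partial transpose (PPT) have zero quantum capacity for a different reason. Recent examples of Zhu and Wang belong to neither class and even have zero private capacity $P(\mathcal N)$; see [1] for an account and further examples.

Watanabe [2] expressed vanishing capacity as a comparison between a channel and its complement $\mathcal N^c$. We have $Q(\mathcal N)=0$ exactly when $\mathcal N^c$ is regularized more capable than $\mathcal N$, and $P(\mathcal N)=0$ exactly when it is regularized less noisy. Building on this and on [3], Hirche and Leditzky [4] proved
$$P(\mathcal N)\le Q(\mathcal N)+Q(\mathcal N^c).\tag{1.1}$$
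They proposed to find new channels of zero private capacity by making the right-hand side vanish. Their candidates were bi-PPT channels, for which $\mathcal N$ and $\mathcal N^c$ are both PPT.

Although usually called partial orders, these relations are preorders: two different channels can each dominate the other. We ask what the resulting equivalence classes are. The question includes that of when the right-hand side of (1.1) is zero, since this says that $\mathcal N$ and $\mathcal N^c$ lie in the same class.

All systems in this work are finite-dimensional. Write $\mathcal M\simeq\mathcal N$ if each channel is a degraded version of the other, and $\mathcal N^{\mathsf T}$ for $\mathcal N$ followed by transposition. Theorem 2.4 shows that, for both the regularized more capable and the regularized less noisy order,
$$\mathcal N\text{ and }\mathcal M\text{ dominate each other}\iff \mathcal M\simeq\mathcal N\ \text{ or }\ \mathcal M\simeq\mathcal N^{\mathsf T}.\tag{1.2}$$
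The second alternative occurs only for PPT channels, and it cannot be omitted. From (1.2) we deduce, in Theorem 2.6,
$$Q(\mathcal N)+Q(\mathcal N^c)=0\iff\mathcal N\text{ is degradable and antidegradable}.\tag{1.3}$$
Thus, although one capacity can vanish for several reasons, both vanish together only because of no-cloning. The right-hand side of (1.3) is a single-letter condition, given by two semidefinite feasibility problems. Up to $\simeq$, the channels satisfying it are the symmetric channels of Smith, Smolin and Winter [5], restricted to an input subspace.

Theorem 2.7 extends (1.3). For every other channel, the coherent information, as a function on the inputs of all tensor powers, determines the channel up to $\simeq$.

Special cases of (1.3) were known.

- Bi-PPT channels are entanglement breaking, as shown by Müller-Hermes and Singh [6] and, in the language of states, by Hayashi and Chen [7].
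- A degradable channel of zero quantum capacity is antidegradable by Petz's recovery theorem [8]; see for example [9].
- Perturbative arguments give positive capacity for the complement of the qubit depolarizing channel [10] and for many other families [11, 12]. They also cover one side of a generic channel whose output and environment have different dimensions [13].
- For discrete quantum convolutions with pure environments, zero capacity forces self-complementarity [14]. That proof, like ours, expands entropies around the maximally mixed input.

The arguments in [10–14] find nonzero coherent information in a single channel use. No such argument can prove (1.3). In Section 2.5 we construct a channel with
$$H(\mathcal N(\rho))=H(\mathcal N^c(\rho))\ \text{ for all }\rho,\qquad Q(\mathcal N)=Q(\mathcal N^c)>0.\tag{1.4}$$
On the other hand, Appendix A shows that a number of uses depending only on the dimensions always suffices. We do not obtain an explicit value for it.

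The closest precedents for (1.2) come from the theory of sufficiency. Petz's theorem assumes that a degrading map exists in one direction, whereas here no map is given. Galke, van Luijk and Wilming [15] asked whether Rényi divergences determine a pair of states, and identified transposition as an obstruction; see also [16, 17]. De la Salle [18] recovered noncommutative moments from $L_p$-norms, using matrix amplifications to fix the order of the factors. The regularized orders provide no reference system for that purpose. Our main step recovers the order of the factors, up to one global reversal, from tensor powers alone.

Section 3 turns to states. Singh and Datta [19] proved that if neither a state nor its complement is distillable, and two-way communication is allowed for at least one of them, then both are separable. They noted that this fails when all communication is one-way. We characterize that remaining case:
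$$D_\to(\rho_{AB})=D_\to(\rho_{AB}^c)=0\iff\rho_{AB}\text{ is degradable and antidegradable}.\tag{1.5}$$
Section 4 shows that $Q(\mathcal N)+Q(\mathcal N^c)$ cannot be superactivated, and Section 5 lists open problems.

## 2 Equivalence classes of channels and their implications

### 2.1 Definitions and notation

Logarithms are natural, $H$ is the von Neumann entropy, and $\mathcal L(A)$ denotes the operators on $A$. A channel $\mathcal N\colon A\to B$ with Stinespring isometry $V\colon A\to B\otimes E$ has complement $\mathcal N^c(X)=\operatorname{Tr}_B VXV^\dagger$. We restrict the output space of a channel to the support of $\mathcal N(\mathbb 1)$, which contains the support of every output. Thus $\mathcal N(\mathbb 1)>0$.

The coherent information is $I_c(\rho,\mathcal N)=H(\mathcal N(\rho))-H(\mathcal N^c(\rho))$, and its maximum over $\rho$ is $Q^{(1)}(\mathcal N)$. The private information $P^{(1)}(\mathcal N)$ is the maximum of $I(U:B)-I(U:E)$ over input ensembles with label $U$. The capacities are [20]
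$$Q(\mathcal N)=\sup_n\tfrac1nQ^{(1)}(\mathcal N^{\otimes n}),\qquad P(\mathcal N)=\sup_n\tfrac1nP^{(1)}(\mathcal N^{\otimes n}).$$

Let $\mathcal N\colon A\to B$ and $\mathcal M\colon A\to B'$ be channels. Following [2–4], we call $\mathcal N$

- *more capable* than $\mathcal M$ if $I(U:B)\ge I(U:B')$ for every ensemble of pure inputs;
- *less noisy* than $\mathcal M$ if the same holds for every ensemble of mixed inputs;
- *fully quantum less noisy* than $\mathcal M$ if $I(R:B)\ge I(R:B')$ for every state $\rho_{RA}$.

The *regularized* orders require the relation between $\mathcal N^{\otimes n}$ and $\mathcal M^{\otimes n}$ for every $n$. Two channels are *tied* in an order if each dominates the other.

We write $\chi_{\mathcal N}$ for $I(U:B^n)$, viewed as a function on pure-state ensembles of all block lengths $n$. On an ensemble with average $\rho$,
$$\chi_{\mathcal N}-\chi_{\mathcal N^c}=I_c(\rho,\mathcal N^{\otimes n}),\tag{2.1}$$
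because a pure input gives the two outputs equal entropy.

The notation $\mathcal M\simeq\mathcal N$ means that $\mathcal M=\mathcal D\circ\mathcal N$ and $\mathcal N=\mathcal D'\circ\mathcal M$ for some channels $\mathcal D,\mathcal D'$. In particular, $\mathcal N\simeq\mathcal N^c$ says that $\mathcal N$ is degradable and antidegradable. The environment of $\mathcal D\circ\mathcal N$ contains that of $\mathcal N$, so
$$\mathcal M\simeq\mathcal N\iff\mathcal M^c\simeq\mathcal N^c.\tag{2.2}$$

We use the same notation for the positive map $\mathcal N^{\mathsf T}=\mathsf T\circ\mathcal N$, where $\mathsf T$ is transposition. The channel $\mathcal N$ is PPT if $\mathcal N^{\mathsf T}$ is completely positive. If $\mathcal M\simeq\mathcal N^{\mathsf T}$, then both channels are PPT, since $\mathcal N^{\mathsf T}=\mathcal D'\circ\mathcal M$ and $\mathcal M^{\mathsf T}=(\mathsf T\circ\mathcal D\circ\mathsf T)\circ\mathcal N$.

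We use two known results.

**Fact A** ([6, Corollary 6], [21]). *If $\mathcal N$ and $\mathcal N^c$ are both PPT, then both are entanglement breaking and hence antidegradable. In particular, $\mathcal N\simeq\mathcal N^c$.*

**Fact B** (Takesaki [22]). *Let $\omega>0$, and let $\mathfrak A\subseteq\mathcal L(B)$ be a unital $*$-subalgebra with $\omega^{it}\mathfrak A\,\omega^{-it}=\mathfrak A$ for all real $t$. Then there is a completely positive map $\mathbb E\colon\mathcal L(B)\to\mathfrak A$ that fixes $\mathfrak A$ pointwise and satisfies $\operatorname{Tr}\omega\,\mathbb E(x)=\operatorname{Tr}\omega x$ for all $x$.*

### 2.2 From entropies to Rényi traces

We first extract from the entropy a polynomial that is multiplicative under tensor products. Put $\eta(Y)=\operatorname{Tr}Y\log Y$. For $\omega>0$, $Y\ge0$ and an integer $k\ge2$, define
$$J_k(Y\|\omega)=\int_0^\infty\operatorname{Tr}\big[((\omega+s)^{-1}Y)^k\big]\,ds,\qquad S_k(Y\|\omega)=\operatorname{Tr}\big[(\omega^{1/k-1}Y)^k\big].$$
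The second quantity is the trace in the sandwiched Rényi divergence of order $k$. The limit in the next lemma is the integer case of a theorem of Hirche and Tomamichel [23]; see also [24]. We include a direct proof.

**Lemma 2.1.** *For $\omega>0$, $Y\ge0$ and $k\ge2$,*
$$\frac{d^k}{dt^k}\eta(\omega+tY)\Big|_{t=0}=(-1)^k(k-1)!\,J_k(Y\|\omega),\tag{2.3}$$
$$\lim_{m\to\infty}J_k(Y^{\otimes m}\|\omega^{\otimes m})^{1/m}=S_k(Y\|\omega).\tag{2.4}$$

*Proof.* The first derivative of $\eta(\omega+tY)$ is $\operatorname{Tr}Y\log(\omega+tY)+\operatorname{Tr}Y$. With $R_s=(\omega+s)^{-1}$ and small $t$,
$$\log(\omega+tY)-\log\omega=\int_0^\infty\big(R_s-(\omega+s+tY)^{-1}\big)\,ds=\sum_{j\ge1}(-1)^{j-1}t^j\int_0^\infty(R_sY)^jR_s\,ds.$$
The term $j=k-1$ gives (2.3).

For $G\ge0$, the quantity $\operatorname{Tr}[(GY)^k]=\|Y^{1/2}GY^{1/2}\|_k^k$ is nonnegative and monotone in $G$. Let $\omega=\sum_\lambda\lambda\Pi_\lambda$ have $\nu$ distinct eigenvalues, the smallest being $a$ and the largest $b$. For $\lambda\in[a,b]$,
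$$\frac{\lambda^{k-1}}{(\lambda+s)^k}\le h(s):=\min\Big\{\frac1a,\frac1s,\frac{b^{k-1}}{s^k}\Big\}.$$
Hence $R_s\le h(s)^{1/k}\omega^{1/k-1}$, and $J_k\le S_k\int_0^\infty h(s)\,ds\le(2+\log(b/a))S_k$.

By the triangle inequality for $\|\cdot\|_k$, some eigenvalue satisfies $\lambda^{1-k}\operatorname{Tr}[(\Pi_\lambda Y)^k]\ge S_k/\nu^k$. Using $R_s\ge(\lambda+s)^{-1}\Pi_\lambda$ and integrating gives the lower bound in
$$\frac{S_k}{(k-1)\nu^k}\le J_k\le\Big(2+\log\frac ba\Big)S_k.$$
On $m$ copies, $S_k$ becomes $S_k^m$, there are at most $(m+1)^\nu$ distinct eigenvalues, and $\log(b/a)$ is multiplied by $m$. Taking $m$-th roots proves (2.4). ∎

For a channel $\mathcal N$ and $Z\ge0$ on $A^n$, set
$$S^{\mathcal N}_{k,n}(Z)=S_k\big(\mathcal N^{\otimes n}(Z)\,\big\|\,\mathcal N(\mathbb 1)^{\otimes n}\big).$$
This is a homogeneous polynomial of degree $k$ in the entries of $Z$, and it is determined by its values on the positive cone. We say that $\mathcal N$ and $\mathcal M$ *agree at order $k$* if $S^{\mathcal N}_{k,n}=S^{\mathcal M}_{k,n}$ for all $n$.

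**Lemma 2.2.** *If $\chi_{\mathcal N}=\chi_{\mathcal M}$, then $\mathcal N$ and $\mathcal M$ agree at every order $k\ge2$.*

*Proof.* Let $g_n(Z)=\eta(\mathcal N^{\otimes n}(Z))-\eta(\mathcal M^{\otimes n}(Z))$. Both channels preserve the trace, so $g_n(cZ)=c\,g_n(Z)$ for $c\ge0$. The hypothesis says that $g_n(\sum_up_u\psi_u)=\sum_up_u\,g_n(\psi_u)$ for pure states $\psi_u$. Decomposing two positive operators into pure states then shows that $g_n$ is additive on the positive cone.

Therefore $t\mapsto g_{nm}(\mathbb 1+tZ^{\otimes m})$ is affine for $t\ge0$, and its $k$-th derivative at zero vanishes. By (2.3), the two channels give the same value of $J_k$ on $m$ copies. Now take $m$-th roots and apply (2.4). ∎

### 2.3 Equivalence classes

The next proposition is the main step.

**Proposition 2.3.** *If $\mathcal N$ and $\mathcal M$ agree at order $l!$ for infinitely many $l$, then $\mathcal M\simeq\mathcal N$ or $\mathcal M\simeq\mathcal N^{\mathsf T}$.*

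*Proof.* Put $\omega=\mathcal N(\mathbb 1)$ and $\Phi(X)=\omega^{-1/2}\mathcal N(X)\omega^{-1/2}$, so that $\Phi(\mathbb 1)=\mathbb 1$. Define the cyclically invariant multilinear forms
$$\tau_k(X_1,\dots,X_k)=\operatorname{Tr}\big[\omega^{1/k}\Phi(X_1)\,\omega^{1/k}\Phi(X_2)\cdots\omega^{1/k}\Phi(X_k)\big].$$
Primes denote the same objects for $\mathcal M$. The forms belonging to $\mathcal N^{\mathsf T}$ are
$$\tau_k^{\rm rev}(X_1,\dots,X_k)=\tau_k(X_k,\dots,X_1).$$
If $j$ divides $k$, then inserting $k/j-1$ identities after each argument recovers $\tau_j$ from $\tau_k$. The same holds for $\tau'$ and $\tau^{\rm rev}$.

*Step 1: the forms agree up to a permutation.* Suppose the channels agree at order $k$. For a permutation $p$ of $\{1,\dots,k\}$, let $\tau_k^p(X_1,\dots,X_k)=\tau_k(X_{p(1)},\dots,X_{p(k)})$. Cyclicity of the trace gives
$$S^{\mathcal N}_{k,n}(Z)=\operatorname{Tr}\Big[\big((\omega^{1/k})^{\otimes n}\,\Phi^{\otimes n}(Z)\big)^k\Big].$$
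Substitute $Z=\sum_{i=1}^kt_i\,X_i^{(1)}\otimes\dots\otimes X_i^{(n)}$ into the polynomial identity $S^{\mathcal N}_{k,n}=S^{\mathcal M}_{k,n}$ and compare coefficients of $t_1\cdots t_k$. This yields
$$\sum_p(\tau_k^p)^{\otimes n}=\sum_p(\tau_k'^{\,p})^{\otimes n}\qquad\text{for all }n.\tag{2.5}$$

Regard the forms $\tau_k^p$ and $\tau_k'^{\,p}$ as finitely many linear functionals on $\mathcal L(A)^{\otimes k}$. Choose a vector $w$ on which any two distinct functionals among them take distinct values. Evaluating (2.5) on $w^{\otimes n}$ shows that the lists $(\tau_k^p(w))_p$ and $(\tau_k'^{\,p}(w))_p$ have the same power sums. By Newton's identities they are equal as multisets. Hence there is a single permutation $p$ with
$$\tau_k'(X_1,\dots,X_k)=\tau_k(X_{p(1)},\dots,X_{p(k)})\qquad\text{for all }X_1,\dots,X_k.\tag{2.6}$$

*Step 2: only a reversal remains.* We claim that $\tau_j'\in\{\tau_j,\tau_j^{\rm rev}\}$ for every $j\ge1$. Choose a multiple $k\ge\max\{4,j^2\}$ of $j$ at which the channels agree, and take $p$ as in (2.6).

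Suppose first that $\Phi(X)$ fails to commute with $\omega$ for some Hermitian $X$. In an eigenbasis of $\omega$,
$$c_{\mathcal N}(s):=\operatorname{Tr}\big[\omega^s\Phi(X)\omega^{1-s}\Phi(X)\big]=\sum_{a,b}|\Phi(X)_{ab}|^2\sqrt{\lambda_a\lambda_b}\,\cosh\Big(\big(s-\tfrac12\big)\log\frac{\lambda_a}{\lambda_b}\Big).$$
This function is symmetric about $1/2$ and strictly decreasing on $[0,1/2]$. The corresponding function $c_{\mathcal M}$ is either constant or strictly decreasing there.

For $u\ne v$, put $X_{p(u)}=X_{p(v)}=X$ in (2.6) and set all other arguments to $\mathbb 1$. With $\operatorname{dist}$ the distance on the $k$-cycle, we get
$$c_{\mathcal M}\big(\operatorname{dist}(p(u),p(v))/k\big)=c_{\mathcal N}\big(\operatorname{dist}(u,v)/k\big).$$
Since $k\ge4$, the right-hand side takes at least two values, so $c_{\mathcal M}$ is not constant. The right-hand side is largest exactly when $u,v$ are neighbors, and the left-hand side exactly when $p(u),p(v)$ are neighbors. Thus $p$ is an automorphism of the cycle, that is, a rotation or a reflection. By cyclic invariance, $\tau_k'\in\{\tau_k,\tau_k^{\rm rev}\}$, and the claim follows because $j$ divides $k$. If some $\Phi'(X)$ fails to commute with $\omega'$, the same argument applies with the channels exchanged.

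In the remaining case, $\tau_k(X_1,\dots,X_k)=\operatorname{Tr}[\omega\,\Phi(X_1)\cdots\Phi(X_k)]$, and likewise for $\tau_k'$. Identity arguments can then be deleted at any position. Since $k\ge j^2$, the Erdős–Szekeres theorem gives a monotone subsequence $p(u_1),\dots,p(u_j)$ of $p(1),\dots,p(k)$. Set $X_i=\mathbb 1$ in (2.6) for all $i\notin\{p(u_1),\dots,p(u_j)\}$. This gives $\tau_j'=\tau_j$ if the subsequence increases, and $\tau_j'=\tau_j^{\rm rev}$ if it decreases. The claim is proved.

One of the two alternatives holds for all $j$ simultaneously. Indeed, if the first failed at $j_1$ and the second at $j_2$, both would fail at $j_1j_2$. Replacing $\mathcal N$ by $\mathcal N^{\mathsf T}$ if necessary, we assume that $\tau'_j=\tau_j$ for all $j$. The rest of the proof does not use complete positivity of $\mathcal N$.

*Step 3: constructing the degrading maps.* This step follows the standard construction in the theory of sufficiency [8]. Inserting identities into $\tau_j=\tau_j'$ shows that
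$$\operatorname{Tr}\big[\omega^{z_1}\Phi(X_1)\cdots\omega^{z_r}\Phi(X_r)\big]=\operatorname{Tr}\big[\omega'^{\,z_1}\Phi'(X_1)\cdots\omega'^{\,z_r}\Phi'(X_r)\big]\tag{2.7}$$
for positive rational $z_1,\dots,z_r$ with sum $1$. Both sides are entire in the exponents. By continuity and the identity theorem, (2.7) holds for all complex exponents with sum $1$.

Let $\mathfrak A$ be the algebra generated by the operators $a(t,X)=\omega^{it}\Phi(X)\omega^{-it}$, for real $t$ and $X\in\mathcal L(A)$. It is a unital $*$-algebra, since $a(t,X)^\dagger=a(t,X^\dagger)$. Define $a'(t,X)$ and $\mathfrak A'$ in the same way. Taking $z_1=1+i(t_1-t_r)$ and $z_q=i(t_q-t_{q-1})$ for $q\ge2$ in (2.7) gives
$$\operatorname{Tr}\big[\omega\,a(t_1,X_1)\cdots a(t_r,X_r)\big]=\operatorname{Tr}\big[\omega'a'(t_1,X_1)\cdots a'(t_r,X_r)\big].$$

Consequently, every noncommutative polynomial $f$ in the generators satisfies
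$$\operatorname{Tr}\omega f(a)^\dagger f(a)=\operatorname{Tr}\omega'f(a')^\dagger f(a').$$
As $\omega,\omega'>0$, we have $f(a)=0$ if and only if $f(a')=0$. So $\theta(f(a))=f(a')$ defines a $*$-isomorphism $\theta\colon\mathfrak A\to\mathfrak A'$. It satisfies $\theta(\Phi(X))=\Phi'(X)$ and $\operatorname{Tr}\omega'\theta(x)=\operatorname{Tr}\omega x$.

By construction, $\mathfrak A$ satisfies the hypothesis of Fact B. Define
$$\mathcal D(Y)=\omega'^{\,1/2}\,\theta\big(\mathbb E(\omega^{-1/2}Y\omega^{-1/2})\big)\,\omega'^{\,1/2}.$$
This map is completely positive, and $\operatorname{Tr}\mathcal D(Y)=\operatorname{Tr}[\omega\,\omega^{-1/2}Y\omega^{-1/2}]=\operatorname{Tr}Y$. Moreover,
$$\mathcal D(\mathcal N(X))=\omega'^{\,1/2}\Phi'(X)\,\omega'^{\,1/2}=\mathcal M(X).$$
The same construction with $\theta^{-1}$ gives a channel in the other direction. ∎

**Theorem 2.4.** *For finite-dimensional channels $\mathcal N$ and $\mathcal M$ with the same input, the following are equivalent:*

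1. *They are tied in the regularized more capable order.*
2. *They are tied in the regularized less noisy order.*
3. *$\mathcal M\simeq\mathcal N$ or $\mathcal M\simeq\mathcal N^{\mathsf T}$.*

*If either channel is not PPT, these conditions are equivalent to $\mathcal M\simeq\mathcal N$.*

*Proof.* Transposing all $n$ outputs preserves their spectrum, so (3) implies (2) by data processing. Clearly (2) implies (1). Lemma 2.2 and Proposition 2.3 show that (1) implies (3). The last statement holds because $\mathcal M\simeq\mathcal N^{\mathsf T}$ makes both channels PPT. ∎

A quantum reference system removes the transposition.

**Corollary 2.5.** *Two channels are tied in the fully quantum less noisy order if and only if $\mathcal M\simeq\mathcal N$.*

*Proof.* Suppose they are tied. The identity $I(U:BR)=I(U:R)+I(UR:B)-I(R:B)$ gives $I(U:BR)=I(U:B'R)$ for every input on $URA$. Exchanging one channel use at a time shows that $\mathcal N\otimes\mathrm{id}_2$ and $\mathcal M\otimes\mathrm{id}_2$ are tied in the regularized less noisy order. They are not PPT, so $\mathcal M\otimes\mathrm{id}_2\simeq\mathcal N\otimes\mathrm{id}_2$. Preparing the extra qubit in a fixed state and discarding it afterwards gives $\mathcal M\simeq\mathcal N$. The converse is data processing. ∎

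### 2.4 Vanishing capacities

Call a channel *symmetric* if it has a Stinespring isometry $A\to C\otimes C$ whose range lies in the symmetric subspace. Such a channel equals its complement.

**Theorem 2.6.** *For a finite-dimensional channel $\mathcal N$, the following are equivalent:*

1. *$Q(\mathcal N)=Q(\mathcal N^c)=0$.*
2. *$P(\mathcal N)=P(\mathcal N^c)=0$.*
3. *$\mathcal N$ is degradable and antidegradable.*
4. *$\mathcal N\simeq\mathcal S$ for a symmetric channel $\mathcal S$.*

*Proof.* Condition (1) says that $I_c(\rho,\mathcal N^{\otimes n})=0$ for all $n$ and $\rho$. By (2.1) and Theorem 2.4, either $\mathcal N^c\simeq\mathcal N$ or $\mathcal N^c\simeq\mathcal N^{\mathsf T}$. In the second case both channels are PPT, and Fact A again gives $\mathcal N^c\simeq\mathcal N$. So (1) implies (3). Data processing shows that (3) implies (2), and (2) implies (1) because $Q\le P$.

Assume (3). Put $C=B\oplus E$, view $V$ as a map into $C\otimes C$, and let $\mathbb F$ be the swap. Then $(V+\mathbb FV)/\sqrt2$ is an isometry into the symmetric subspace. Its channel is $\mathcal S=\frac12\mathcal N\oplus\frac12\mathcal N^c$, and $\mathcal S\simeq\mathcal N$ by (3). Conversely, (4) and (2.2) give $\mathcal N^c\simeq\mathcal S^c=\mathcal S\simeq\mathcal N$. ∎

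Theorem 2.6 describes the channels whose coherent information vanishes on all tensor powers. For all other channels, this function is a complete invariant.

**Theorem 2.7.** *Let $\mathcal N$ and $\mathcal M$ be finite-dimensional channels with the same input. Then*
$$I_c(\rho,\mathcal N^{\otimes n})=I_c(\rho,\mathcal M^{\otimes n})\quad\text{for all }n\text{ and all states }\rho\text{ on }A^n\tag{2.8}$$
*if and only if $\mathcal M\simeq\mathcal N$ or both channels satisfy the conditions of Theorem 2.6.*

*Proof.* If $\mathcal M\simeq\mathcal N$, then (2.8) follows from data processing. In the other case both sides are zero.

Conversely, assume (2.8). By homogeneity, every $Z\ge0$ satisfies
$$\eta(\mathcal N^{\otimes n}(Z))+\eta((\mathcal M^c)^{\otimes n}(Z))=\eta(\mathcal M^{\otimes n}(Z))+\eta((\mathcal N^c)^{\otimes n}(Z)).$$
Apply this on $nm$ uses to $\mathbb 1+tZ^{\otimes m}$ and differentiate $k$ times. The four resulting values of $J_k$ are nonnegative. Taking $m$-th roots and using (2.4) therefore gives
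$$\max\{S^{\mathcal N}_{k,n}(Z),S^{\mathcal M^c}_{k,n}(Z)\}=\max\{S^{\mathcal M}_{k,n}(Z),S^{\mathcal N^c}_{k,n}(Z)\}.$$

Form the difference of the polynomials $S_{k,n}$ for each of the pairs
$$(\mathcal N,\mathcal M),\quad(\mathcal M^c,\mathcal N^c),\quad(\mathcal N,\mathcal N^c),\quad(\mathcal M^c,\mathcal M).$$
The product of these four differences vanishes on the positive cone, so one of them is the zero polynomial. For fixed $k$, some pair occurs in this way for infinitely many $n$. That pair agrees at order $k$, since $S_{k,n+1}(Z\otimes\mathbb 1)=|A|\,S_{k,n}(Z)$. In turn, some pair agrees at order $l!$ for infinitely many $l$. By Proposition 2.3 and Theorem 2.4, its two members have the same function $\chi$.

By (2.1), the hypothesis reads $\chi_{\mathcal N}-\chi_{\mathcal N^c}=\chi_{\mathcal M}-\chi_{\mathcal M^c}$. If the pair is the third or fourth, both sides vanish and Theorem 2.6 applies to both channels. Otherwise $\chi_{\mathcal N}=\chi_{\mathcal M}$ and $\chi_{\mathcal N^c}=\chi_{\mathcal M^c}$. If $\mathcal M\not\simeq\mathcal N$, then also $\mathcal M^c\not\simeq\mathcal N^c$ by (2.2). Theorem 2.4 then makes all four channels PPT, and Fact A finishes the proof. ∎

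Theorem 2.6 also constrains noise thresholds. Along a family of channels, the ranges in which the receiver and the environment have capacity must overlap, unless the family passes through a channel equivalent to a symmetric one.

**Corollary 2.8.** *Let $(\mathcal N_t)_{t\in[0,1]}$ be a continuous family of channels with $Q(\mathcal N_0)>0$ and $Q(\mathcal N_1^c)>0$. If no $\mathcal N_t$ is both degradable and antidegradable, then $Q(\mathcal N_t)$ and $Q(\mathcal N_t^c)$ are both positive on an interval of positive length.*

*Proof.* Each $I_c(\rho,\mathcal N_t^{\otimes n})$ is continuous in $t$. Hence $\{t:Q(\mathcal N_t)>0\}$ and $\{t:Q(\mathcal N_t^c)>0\}$ are open in $[0,1]$. They are nonempty, and they cover $[0,1]$ by Theorem 2.6. By connectedness they intersect. ∎

### 2.5 Examples

We now show that neither the transposition nor the regularization can be removed from Theorem 2.4. With $\omega$ and $\Phi$ as in Proposition 2.3, define the moments
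$$\mu_{\mathcal N}(X_1,\dots,X_r)=\operatorname{Tr}[\omega\,\Phi(X_1)\cdots\Phi(X_r)].$$

**Lemma 2.9.** *If $\mathcal M\simeq\mathcal N$, then $\mu_{\mathcal M}=\mu_{\mathcal N}$.*

*Proof.* Apply Lemma 2.2 and the proof of Proposition 2.3 to $\mathcal N\otimes\mathrm{id}_2$ and $\mathcal M\otimes\mathrm{id}_2$. By (2.7) at $z=(1,0,\dots,0)$, either all their moments agree, or all agree after reversing the arguments of one. On arguments $\mathbb 1\otimes Y_i$, both moments equal $|A|\operatorname{Tr}[Y_1\cdots Y_r]$. For the three Pauli matrices this is nonzero and changes sign under reversal, so the first alternative holds. The arguments $X_i\otimes\mathbb 1$ now give the claim. ∎

Fix $0<a<b<1$ and let $W=a|0\rangle\langle1|+b|1\rangle\langle2|$ on $\mathbb C^3$. This is Halmos's example of a matrix that is not unitarily equivalent to its transpose [25]. Define a qubit-to-qutrit map and its Choi operator by
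$$\mathcal E(X)=\tfrac13\big(\operatorname{Tr}(X)\mathbb 1+X_{01}W+X_{10}W^{\mathsf T}\big),\qquad\Gamma=\frac13\begin{pmatrix}\mathbb 1&W\\W^{\mathsf T}&\mathbb 1\end{pmatrix}.$$
Since $\operatorname{Tr}W=0$ and $\|W\|<1$, this is a channel with $\Gamma>0$. Let $\mathcal X$ be conjugation by the bit flip $\sigma_x$. Then $\mathcal E^{\mathsf T}=\mathcal E\circ\mathcal X$ is also a channel. Finally, define
$$\mathcal N=\tfrac12\,\mathcal E\ \oplus\ \tfrac12\,\mathcal E^c\circ\mathcal X,$$
which has a qubit input and a nine-dimensional output.

**Proposition 2.10.**

1. *The channels $\mathcal E$ and $\mathcal E^{\mathsf T}$ are tied in the regularized less noisy order, but $\mathcal E\not\simeq\mathcal E^{\mathsf T}$.*
2. *The states $\mathcal N(\rho)$ and $\mathcal N^c(\rho)$ have the same spectrum for every $\rho$. In particular, $I_c(\cdot,\mathcal N)=0$ and $P^{(1)}(\mathcal N)=P^{(1)}(\mathcal N^c)=0$. Nevertheless, $Q(\mathcal N)=Q(\mathcal N^c)>0$.*

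*Proof.* (1) The tie follows from Theorem 2.4. For $\mathcal E$ we have $\omega=\frac23\mathbb 1$, $\Phi(|0\rangle\langle1|)=W/2$ and $\Phi(|1\rangle\langle0|)=W^{\mathsf T}/2$. For $\mathcal E^{\mathsf T}$, the matrices $W$ and $W^{\mathsf T}$ are exchanged. Now
$$\operatorname{Tr}\big[W^2(W^{\mathsf T})^2WW^{\mathsf T}\big]=a^4b^2\ne a^2b^4=\operatorname{Tr}\big[(W^{\mathsf T})^2W^2W^{\mathsf T}W\big].$$
So $\mu_{\mathcal E}\ne\mu_{\mathcal E^{\mathsf T}}$, and Lemma 2.9 applies.

(2) Since $\Gamma$ is real, its canonical purification gives $\mathcal E^c(X)=\Gamma^{1/2}(X\otimes\mathbb 1_3)\Gamma^{1/2}$. Also,
$$\mathcal N^c=\tfrac12\,\mathcal E^c\ \oplus\ \tfrac12\,\mathcal E\circ\mathcal X.$$
The states $\mathcal E(\rho)$ and $\mathcal E(\mathcal X(\rho))$ are transposes of each other, so they have the same spectrum.

To compare the other two blocks, let $\rho$ be invertible and put $G=3\lambda\rho^{-1}$. A block determinant calculation gives
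$$\begin{aligned}\det(\lambda-\mathcal E^c(\rho))&=3^{-6}(\det\rho)^3\det(G\otimes\mathbb 1-3\Gamma)\\&=3^{-6}(\det\rho)^3\det\big[(G_{00}-1)(G_{11}-1)\mathbb 1-(G_{10}\mathbb 1-W^{\mathsf T})(G_{01}\mathbb 1-W)\big].\end{aligned}$$
Replacing $\rho$ by $\mathcal X(\rho)$ exchanges $G_{00}$ with $G_{11}$ and $G_{01}$ with $G_{10}$. This transposes the matrix in brackets. Hence $\mathcal E^c(\rho)$ and $\mathcal E^c(\mathcal X(\rho))$ have the same spectrum, and continuity extends this to singular $\rho$. This proves the single-use statements.

Up to the order of the blocks, $\mathcal N^c=\mathcal N\circ\mathcal X$, so $Q(\mathcal N)=Q(\mathcal N^c)$. For $\mathcal E^c$ we have $\omega=\Gamma$ and $\Phi(X)=X\otimes\mathbb 1$. Its moments are therefore $\operatorname{Tr}[X_1\cdots X_r]$, and they are unchanged by $\mathcal X$. The moments of a flagged mixture are the averages of those of its blocks. Thus
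$$\mu_{\mathcal N}-\mu_{\mathcal N^c}=\tfrac12(\mu_{\mathcal E}-\mu_{\mathcal E^{\mathsf T}})\ne0.$$
By Lemma 2.9, $\mathcal N\not\simeq\mathcal N^c$. By Theorem 2.6, the common capacity is positive. ∎

## 3 Equivalence of a quantum state and its complement

Let $\rho_{AB}$ have purification $\psi_{ABE}$ and complementary state $\rho_{AB}^c=\psi_{AE}$. The state is degradable if a channel $B\to E$ maps $\rho_{AB}$ to $\rho^c_{AB}$, and antidegradable if a channel $E\to B$ does the reverse.

Let $D_\to$ and $K_\to$ denote the distillable entanglement and secret key with one-way communication from $A$, where the eavesdropper holds the purification [26]. In [4], a state is called regularized more informative if $D_\to(\rho^c_{AB})=0$, and regularized more secret if $K_\to(\rho^c_{AB})=0$. We determine when a state and its complement are tied in these orders.

**Theorem 3.1.** *For a finite-dimensional state $\rho_{AB}$, the following are equivalent:*

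1. *$D_\to(\rho_{AB})=D_\to(\rho^c_{AB})=0$.*
2. *$K_\to(\rho_{AB})=K_\to(\rho^c_{AB})=0$.*
3. *$\rho_{AB}$ is degradable and antidegradable.*

*Proof.* An antidegradable state has $K_\to=0$, by data processing in the formula of [26]. So (3) implies (2). Since $D_\to\le K_\to$, (2) implies (1).

Assume (1). We use the usual filtering argument to pass to a channel. Restrict $A$ to the support of $\rho_A$ and write $|\psi\rangle=(\mathbb 1\otimes V)|\phi\rangle_{AA'}$, where $\phi$ has full Schmidt rank and $V$ is an isometry. Let $\mathcal N\colon A'\to B$ be the channel defined by $V$.

For any state $\sigma$ on $A'^{\,n}$, there is a contraction $F$ on $A^n$ such that $(F\otimes\mathbb 1)|\phi\rangle^{\otimes n}$ is $\sqrt q$ times a purification of $\sigma$, with $q>0$. Alice applies this filter to blocks of $n$ copies and announces which attempts succeeded. The hashing inequality [26] on the successful blocks gives
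$$nD_\to(\rho_{AB})\ge q\,I_c(\sigma,\mathcal N^{\otimes n}).$$
Hence $Q(\mathcal N)=0$, and in the same way $Q(\mathcal N^c)=0$. The degrading maps supplied by Theorem 2.6 convert $\rho_{AB}$ and $\rho^c_{AB}$ into each other. ∎

## 4 Symmetric side channel assistance and superactivation

Let $\mathcal A_d$ be the channel that takes a state on the symmetric subspace of $\mathbb C^d\otimes\mathbb C^d$ and discards one factor. The assisted capacities $Q_{ss}$ and $P_{ss}$ allow free use of these channels [5, 27]. One could instead allow any side channel that has no quantum capacity to either of its outputs. This gives no further advantage.

**Corollary 4.1.** *Suppose that $Q(\mathcal M)+Q(\mathcal M^c)=0$. Then every channel $\mathcal N$ satisfies*
$$Q(\mathcal N\otimes\mathcal M)\le Q_{ss}(\mathcal N),\qquad P(\mathcal N\otimes\mathcal M)\le P_{ss}(\mathcal N).$$
*If also $Q(\mathcal N)+Q(\mathcal N^c)=0$, then $Q(\mathcal N\otimes\mathcal M)+Q((\mathcal N\otimes\mathcal M)^c)=0$.*

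*Proof.* By Theorem 2.6, $\mathcal M$ is obtained from some $\mathcal A_d$ by encoding the input and post-processing the output. This proves the two inequalities. The last statement follows from Theorem 2.6, because degradability and antidegradability are preserved by tensor products. ∎

Thus the right-hand side of (1.1) cannot be superactivated, although both the quantum capacity [28] and the private capacity (see [1]) can. Theorem 2.6 also settles the proposal of [4] beyond the bi-PPT case: whenever the right-hand side of (1.1) vanishes, the channel is already antidegradable.

## 5 Outlook and open problems

By Proposition 2.10, one channel use does not always detect that $Q(\mathcal N)+Q(\mathcal N^c)>0$. By Theorem A.1, a dimension-dependent number of uses does. We do not know whether this number can be chosen independently of the dimensions, or even whether two uses always suffice.

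Our results concern exact ties. A quantitative version would bound $Q(\mathcal N)+Q(\mathcal N^c)$ from below by an explicit function of the dimensions and of the errors in approximate degradability and antidegradability. This would complement the upper bounds in [4].

Finally, one may try to drop the regularization on one side only. Do $Q(\mathcal N)=0$ and $Q^{(1)}(\mathcal N^c)=0$ already imply $\mathcal N\simeq\mathcal N^c$? Our example does not decide this, since both of its capacities are positive.

## Appendix A. A uniform bound on the number of channel uses

**Theorem A.1.** *For all finite input and output dimensions there is an integer $n_0$ with the following property. Every channel $\mathcal N$ of these dimensions that is not both degradable and antidegradable satisfies*
$$Q^{(1)}(\mathcal N^{\otimes n_0})+Q^{(1)}((\mathcal N^c)^{\otimes n_0})>0.$$

*Proof.* We use the theorem of van den Dries and Miller [29] that the structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal and has analytic cell decomposition. In particular, every definable set is a finite disjoint union of definable, connected, real analytic submanifolds.

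After restricting to supports, only finitely many dimensions of $B$ and $E$ occur, so we may fix them. Let $\mathcal V$ be the semialgebraic set of isometries $V\colon A\to B\otimes E$ with $\mathcal N_V(\mathbb 1)>0$ and $\mathcal N_V^c(\mathbb 1)>0$. For every $n$ and every full-rank state $\rho$ on $A^n$, put
$$f_{n,\rho}(V)=I_c(\rho,\mathcal N_V^{\otimes n}).$$
This function is definable, being built from eigenvalues and logarithms. It is real analytic near $\mathcal V$, because both output states are positive definite.

We claim that on every definable set $\mathcal W\subseteq\mathcal V$, some finite subfamily of the $f_{n,\rho}$ has the same common zeros as the whole family. We use induction on $\dim\mathcal W$, the empty set being trivial. By cell decomposition we may assume that $\mathcal W$ is a connected analytic manifold. If all the functions vanish on $\mathcal W$, there is nothing to prove. Otherwise choose one that does not. By the identity theorem, its zero set has empty interior in $\mathcal W$, so it is a definable set of smaller dimension. Applying the induction hypothesis to that set proves the claim.

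Take $\mathcal W=\mathcal V$, and let $n_0\ge1$ bound the block lengths in the finite subfamily. Suppose that both terms in the statement vanish. Then $I_c(\cdot,\mathcal N_V^{\otimes n_0})=0$. Padding with pure inputs gives the same for all $n\le n_0$, so every $f_{n,\rho}$ vanishes at $V$. By continuity in $\rho$, we obtain $Q(\mathcal N_V)=Q(\mathcal N_V^c)=0$. Theorem 2.6 now shows that $\mathcal N_V$ is degradable and antidegradable. ∎
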